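# Eigen-decomposition of the Gaussian Kernel on an Interval, and the Range of Its Symmetric Periodic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** No explicit eigen-decomposition is known for the Gaussian reproducing kernel on an interval. Its symmetric periodic version, whose eigenvalues are $e^{-j^2\omega^2/2}$, has therefore served as a substitute. We ask how far down the spectrum this substitution is valid, and what replaces it afterwards. We give a closed formula, in complete elliptic integrals, for the $j$th eigenvalue of the Gaussian kernel. Its relative error is $O((\ln j)^2/j)$ uniformly over all bandwidths $\omega$. When $j^2\omega^2\ge C\ln j$ the error is $O(1/j)$, which is sharp, and we also find the eigenfunctions. The two spectra are asymptotically equal exactly when $j=o(\omega^{-4/3})$. For small bandwidths and a range of regularization parameters $\lambda$, the Gaussian kernel has $2\pi^{-2}\ln(1/\lambda)-1/2+o(1)$ more degrees of freedom than its substitute.

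**Key words and phrases:** Eigenvalue asymptotics, elliptic integrals, estimation efficiency, Gaussian reproducing kernel, symmetric periodic Gaussian kernel.

## 1. Introduction

Regularization with a reproducing kernel is a standard way to estimate $g_0$ in the model

$$y_i=g_0(x_i)+\epsilon_i,\qquad x_i\in[0,\pi],\quad i=1,\dots,n.$$

Its asymptotic bias and variance are expressed through the eigenvalues and eigenfunctions of the kernel. The eigenvalues that matter most are those close to the regularization parameter $\lambda$. Since $\lambda\to0$, they must be known with small relative error.

For the Gaussian kernel this is difficult. Lin and Brown (2004) worked instead with its periodization. Zeng and Xia (2019) added a reflection, obtaining the symmetric periodic Gaussian kernel, and established asymptotic normality for it. They also showed that it is close to the Gaussian kernel away from the endpoints when $\omega\to0$, and offered their theory as an explanation of the efficiency of the Gaussian kernel. Closeness away from the endpoints, however, does not control small eigenvalues. This raises the question of the index at which the two spectra separate, and of what the Gaussian spectrum is from there on.

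Existing results treat separate regimes. When $\omega\to0$ and $j\omega$ converges to a positive constant, the theorem of Kac, Murdock and Szegő (1953) shows that the $j$th Gaussian eigenvalue $\mu_j$ is asymptotic to $e^{-j^2\omega^2/2}$. Kac (1954) found the boundary correction to the determinant in this regime. For fixed $\omega$, Widom (1964) gives $\ln\mu_j\sim-j\ln j$. Belkin (2018) and Karvonen and Suzuki (2022) give bounds on eigenvalues and approximation errors, and Janz, Akhavan and Tsybakov (2026) determine the maximal effective dimension of a fixed Gaussian kernel up to constants. Barthelmé and Usevich (2021) study kernel matrices as $\omega\to\infty$. The closest analogue of our formula is that of Bonami and Karoui (2017) for the sinc kernel. It is proved up to polynomial factors, and relies on a commuting differential operator. We know of no earlier formula for the Gaussian kernel whose relative error vanishes uniformly in the bandwidth.

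In this paper we obtain such a formula. The proof writes the kernel norm as a planar integral, following Bargmann (1961). It reduces the problem to analytic functions on an annulus, in the spirit of the theory of widths (Fisher and Micchelli (1980)). From Hedenmalm and Wennman (2021) we borrow the use of Laplace's method and a $\bar\partial$ correction along a free boundary. The new ingredients are an explicit solution of the free boundary problem, and estimates on the annulus that remain sharp when it degenerates.

Section 2 introduces the kernels and the exponent in our formula. Section 3 describes the change of coordinates behind it. The main results are in Section 4, and the two kernels are compared in Section 5. All proofs are in the Supplementary Materials that follow.

## 2. The Gaussian Kernel and Its Symmetric Periodic Version

Throughout, $c$ and $C$ are positive absolute constants. We write $a\asymp b$ if $c\le a/b\le C$, and $a\sim b$ if $a/b\to1$.

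### 2.1. The two kernels

Let

$$\mathcal K_\omega(x,x')=\frac{e^{-(x-x')^2/(2\omega^2)}}{\sqrt{2\pi}\,\omega},\qquad H_\omega(x,x')=\sum_{m\in\mathbb Z}\{\mathcal K_\omega(x,2m\pi+x')+\mathcal K_\omega(x,2m\pi-x')\}.$$

With this normalization, $H_\omega$ has on $L^2(0,\pi)$ the eigenfunctions $\cos jx$ and the eigenvalues $\lambda_j=e^{-j^2\omega^2/2}$ used by Zeng and Xia (2019). Let $\mu_0\ge\mu_1\ge\cdots$ be the eigenvalues of $\mathcal K_\omega$ on $L^2(0,\pi)$, with real orthonormal eigenfunctions $\phi_j$.

For a design density $f$, Zeng and Xia divide the kernel by $\sqrt{f(x)f(x')}$. The resulting operator on $L^2(f)$ has the same eigenvalues, so our results cover these standardized kernels as well.

### 2.2. An elliptic exponent

Let $K$ and $E$ be the complete elliptic integrals with modulus $k\in(0,1)$, let $K'=K(\sqrt{1-k^2})$, and put $\eta=1-E/K$. The ratio $\eta/k^2$ is the mean of $\sin^2\theta$ under the weight $(1-k^2\sin^2\theta)^{-1/2}$, and increases from $1/2$ to $1$. Hence, for $\nu,\omega>0$, there is a unique $k$ with

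$$\frac{kK}{K-E}=\sqrt{1+\frac{4\nu\omega^2}{\pi^2}}.\tag{2.1}$$

It is a decreasing function of $\tau=\nu\omega^2$. Define

$$L(\nu)=\pi\nu\frac{K'}{K}-\frac{\pi^4}{8\omega^2K(K-E)}.\tag{2.2}$$

We also use

$$\ell=\frac{2(K-E)}{\pi k},\qquad N=\frac{\pi^2}{2\ell^2\omega^2},\qquad M=\frac{2K^2}{\pi}\Big(1-\frac{\eta^2}{k^2}\Big).$$

In this notation, (2.1) and (2.2) read

$$NM=\pi\nu,\qquad L/N=MK'/K-\eta/k^2.\tag{2.3}$$

**Proposition 1.**

(i) *$L(0+)=0$ and $L'(\nu)=\pi K'/K$. In particular, $L$ is increasing and convex.*

(ii) *$M\asymp K\asymp1+1/\tau$ and $N\asymp\nu/K\asymp\min(\nu,\nu^2\omega^2)$.*

(iii) *As $\tau\to0$,*

$$\nu=\frac{\sqrt{2L}}{\omega}+\frac{2L}{\pi^2}+O(\omega^{-2}e^{-c/\tau}),\qquad L=\frac{\nu^2\omega^2}{2}-\frac{\nu^3\omega^4}{\pi^2}+O(\nu^4\omega^6).$$

(iv) *As $\tau\to\infty$,*

$$L=\nu\ln\frac{16\nu\omega^2}{e\pi^2}+\frac{\pi^2}{8\omega^2}+O\Big(\frac1{\nu\omega^4}\Big).$$

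(v) *The ratio $2L/(\nu^2\omega^2)$ is a continuous function of $\tau$ alone, and is less than one.*

## 3. The Method of Conformal Coordinates

The substitution $x=\frac\pi2(1+X/\ell)$ turns $\mathcal K_\omega$ into the Gaussian convolution operator with variance $2/N$ on $I=[-\ell,\ell]$. By Plancherel's theorem, the complexified Hilbert space of this kernel consists of the entire functions with

$$\|g\|_*^2=\sqrt{N/\pi}\iint|g(X+iY)|^2e^{-NY^2}\,dX\,dY<\infty.\tag{3.1}$$

Its reproducing kernel is $\sqrt{N/4\pi}\,e^{-N(z_1-\bar z_2)^2/4}$. The $\mu_j$ are the min-max values of $\int_I|g|^2/\|g\|_*^2$.

Let sn, cn, dn be the Jacobi functions, and let $Z(v)=\int_0^v(\operatorname{dn}^2-E/K)$; see Whittaker and Watson (1927, Chapter 22). Put

$$z(v)=-\frac{2K}{\pi k}\frac{Z(v)}{\operatorname{sn}v},\qquad p(v)=\frac1{k\operatorname{sn}v},\qquad W(v)=\int_0^vp\,z'.$$

Both $z$ and $W$ are holomorphic for $|\operatorname{Im}v|<2K'$ and real on the real axis. The function $z$ is even, $z(0)=-\ell$, and

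$$z(v+2K)=-z(v),\qquad z(v+2iK')=z(v)+2ip(v).\tag{3.2}$$

From $Z'=\eta-k^2\operatorname{sn}^2$ and $(\operatorname{cn}\operatorname{dn}/\operatorname{sn})'=k^2\operatorname{sn}^2-\operatorname{sn}^{-2}$, one checks that

$$W(v)=\frac{K}{\pi k^2}\Big\{(k^2-\eta^2)v+\eta Z(v)+\eta\frac{\operatorname{cn}v\operatorname{dn}v}{\operatorname{sn}v}-\frac{Z(v)}{\operatorname{sn}^2v}\Big\}.\tag{3.3}$$

Thus $W$ is odd and $W(v+2K)=W(v)+M$. Write

$$Y=\operatorname{Im}z,\qquad u=\operatorname{Im}W,\qquad \Phi=Y^2+L/N-2u,\qquad \rho(s)=e^{-\operatorname{dist}(s,2K\mathbb Z)}.$$

**Proposition 2.** *The following statements hold uniformly in $k$.*

(i) *The map $z$ increases from $-\ell$ to $\ell$ on $[0,2K]$. On $0<\operatorname{Im}v<2K'$ it omits $I$ and is injective modulo $4K$. The zeros of $z'$ in $|\operatorname{Im}v|<2K'$ are the points of $2K\mathbb Z$, and they are simple.*

(ii) *For $0\le y\le K'+1$,*

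$$c\min(1,y)\le e^{K'-y}|z'(s+iy)|\le C,\qquad |z''(s+iy)|\le C\rho(s)e^{y-K'}.$$

(iii) *Let $a(s)=|z'(s+iK')|$, and let $\delta\in(0,1/4)$ be a sufficiently small constant. At $v=s+iK'+iy$ with $|y|\le\delta$,*

$$|z'|=a+a_1y+O(\rho y^2),\qquad \Phi=a^2y^2+a_3y^3+O(\rho y^4),$$

*where $a_1(s),a_3(s)=O(\rho(s))$. Moreover, $|\Phi-a^2y^2|\le a^2y^2/2$.*

(iv) *We have $\Phi\ge c$ for $0\le\operatorname{Im}v\le K'-\delta$, and $u\asymp\operatorname{Im}v$ for $0<\operatorname{Im}v\le K'$.*

The proposition lets us compare (3.1) with an integral over the curve $\Gamma=z(\mathbb R+iK')$, on which $\Phi$ vanishes. The weight $\rho$ confines the error to the two ends of $\Gamma$, however long the curve is.

## 4. Asymptotic Analysis

From now on, $\nu=j+1/2$ whenever an index $j$ is present. The constants $j_0$ and $C_0$ below are absolute and sufficiently large.

**Assumption 1.** $j\ge j_0$ and $j^2\omega^2\ge C_0\ln j$.

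### 4.1. Eigenvalues

**Theorem 1.** *For every $j\ge j_0$ and every $\omega>0$,*

$$\big|\ln\mu_j+L(j+\tfrac12)\big|\le C\,\frac{(\ln j)^2}{j}.$$

*Under Assumption 1 the right side can be replaced by $C/j$, but not by $o(1/j)$.*

We do not know whether a logarithmic factor is needed when Assumption 1 fails.

### 4.2. Eigenfunctions

The eigenfunctions are asymptotically cosines in a warped coordinate. For $0<s<2K$, set

$$x(s)=\frac\pi2\Big(1-\frac{Z(s)}{\eta\operatorname{sn}s}\Big),\qquad \psi_j(x(s))=\frac{\cos\{NW(s)-\pi/4\}}{\sqrt{Kx'(s)}}.$$

**Theorem 2.** *Under Assumption 1, for a suitable sign of $\phi_j$,*

$$\int_0^\pi(\phi_j-\psi_j)^2\,dx\le\frac{C}{\min(j,\,j^2\omega^2)}.$$

The local frequency of $\psi_j$ at $x(s)$ is $\pi^2/\{2\omega^2(K-E)\operatorname{sn}s\}$. Unlike that of $\cos jx$, it grows without bound toward the endpoints.

## 5. Comparison of Estimation Efficiency

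We can now answer the question raised in Section 1.

**Theorem 3.** *Let $j\to\infty$, with $\omega$ depending arbitrarily on $j$.*

(i) *If $j^3\omega^4\to\theta\in[0,\infty]$, then $\mu_j/\lambda_j\to e^{\theta/\pi^2}$. Thus $\mu_j\sim\lambda_j$ if and only if $j\omega^{4/3}\to0$.*

(ii) *If $j\omega\ge1$, then $\ln\mu_j\sim\ln\lambda_j$ if and only if $j\omega^2\to0$.*

For $r=1,2$, consider the population quantities

$$T_r(\mathcal K)=\sum_{j\ge0}(1+\lambda/\mu_j)^{-r},\qquad T_r(H)=\sum_{j\ge0}(1+\lambda/\lambda_j)^{-r}.$$

Here $T_1$ is the number of degrees of freedom. With noise variance $\sigma^2$, the quantity $\sigma^2T_2/n$ is the asymptotic variance expression of Zeng and Xia (2019, Section 5), integrated against the design density. Put $\Lambda=\ln(1/\lambda)$, and define $\nu_\lambda$ by $L(\nu_\lambda)=\Lambda$.

**Theorem 4.** *Let $\lambda\to0$ with $\omega$ bounded above, and let $r\in\{1,2\}$.*

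(i) *$T_r(\mathcal K)\sim\nu_\lambda$ and $T_r(H)\sim\sqrt{2\Lambda}/\omega$. Their ratio tends to one if and only if $\omega^2\Lambda\to0$.*

(ii) *There is an absolute constant $C_1$ such that, if $\omega\to0$ and $C_1\ln(1/\omega)\le\Lambda\le1/\omega$, then*

$$T_r(\mathcal K)-T_r(H)=\frac{2}{\pi^2}(\Lambda-r+1)-\frac12+o(1).$$

**Example 1** (fixed $\omega$). Theorem 1 and Proposition 1(iv) give

$$\mu_j=e^{-\pi^2/(8\omega^2)}\Big(\frac{e\pi^2}{16\nu\omega^2}\Big)^{\nu}\{1+O_\omega(1/j)\}.$$

For the choice $\lambda\asymp\sqrt{\ln n}/n$ of Zeng and Xia, $T_2(\mathcal K)\sim\ln n/\ln\ln n$, in line with Widom (1964). By contrast, $T_2(H)\sim\sqrt{2\ln n}/\omega$.

**Example 2** ($\omega=n^{-\alpha}$, $\lambda=n^{-\beta}$). For $\alpha,\beta>0$, the two variances agree to first order. If $\beta\ge C_1\alpha$, the Gaussian kernel has $2\beta\pi^{-2}\ln n-1/2+o(1)$ additional degrees of freedom. This excess does not depend on the bandwidth.

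## Supplementary Materials

### S1. Proofs of Propositions 1 and 2

**Proof of Proposition 1(i)–(iv).** As $k\to1$, each of $1-k$, $E-1$ and $K'-\pi/2$ is $O(Ke^{-2K})$. Hence

$$\tau=\frac{\pi^2(2K-1)}{4(K-1)^2}+O(e^{-K}),\qquad \omega^2L=\frac{\pi^4}{8(K-1)^2}+O(e^{-K}).$$

Eliminating $K$ gives (iii), and also $L(0+)=0$. As $k\to0$,

$$\frac{4\tau}{\pi^2}=\frac4{k^2}-2+O(k^2),\qquad \frac{\pi K'}{K}=\ln\frac{16}{k^2}-\frac{k^2}2+O(k^4),\qquad \frac{\pi^2}{2K(K-E)}=\frac4{k^2}-\frac52+O(k^2),$$

which gives (iv). The ratio $M/K$ tends to $1$ as $k\to0$ and to $4/\pi$ as $k\to1$. So (ii) follows from these expansions, continuity and (2.3).

The standard differentiation formulas give

$$\frac{d}{dk}\frac{K'}{K}=-\frac{\pi}{2k(1-k^2)K^2},\qquad \frac{d}{dk}\{K(K-E)\}=\frac{k^2K^2-(K-E)^2}{k(1-k^2)}.$$

By (2.1), the partial derivative of (2.2) with respect to $k$ therefore vanishes. This proves (i). ∎

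**Proof of Proposition 2.** By (3.2) and reflection,

$$Y(s+iK')=p(s+iK')=\operatorname{sn}s.\tag{S.1}$$

(i) On the boundary of $(0,2K)\times(0,K')$, the harmonic function $Y$ is positive on the top side and zero on the others. Hopf's lemma gives $z'>0$ on $(0,2K)$.

Now consider $\operatorname{Re}z'$ on $\mathcal R=(0,2K)\times(0,2K')$. It vanishes on the vertical sides, and by (3.2) it is positive on the horizontal ones. Near the corner $2iK'$ we have $z'(2iK'+w)=-2i/(kw^2)+O(1)$, with $w$ in the fourth quadrant. Thus $\operatorname{Re}z'$ is bounded below there, and by symmetry near the other top corner. The extended minimum principle gives $\operatorname{Re}z'>0$ in $\mathcal R$.

Since $\mathcal R$ is convex, $z$ is injective on it, and $Y>0$ there. The rectangle $\mathcal R+2K$ is mapped injectively into the lower half-plane. By Hopf's lemma again, $z(iy)$ decreases strictly from $-\ell$, and $z(2K+iy)=-z(iy)$. This proves injectivity. The statement about zeros follows, since $z$ is at most two-to-one off the real axis in each period.

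(ii) For $k$ in a compact subset of $(0,1)$, use (i) and continuity. Put $t=\pi K'/(2K)$. By (S.1) and the Fourier series of sn,

$$z(v)=-\frac{\pi}{kK}\sum_{m=1,3,\dots}\frac{\cos(m\pi v/2K)}{\sinh^2mt}.$$

As $k\to0$, this gives $z'(v)=\{1+o(1)\}(k/2)\sin(\pi v/2K)$ uniformly for $|\operatorname{Im}v|\le K'+2$. Since $k\sim4e^{-K'}$ and $t-K'\to0$, the bounds follow for small $k$.

For $k\to1$, put $\beta=\pi/(2K')$ and $q(w)=w\coth w$. Then

$$z''(v)=\frac{2\beta^3}{\pi k}\sum_{m\in\mathbb Z}(-1)^mq''(\beta(v-2mK)).$$

To see this, note that $p''=\beta^3k^{-1}\sum(-1)^m\coth''(\beta(v-2mK))$ by Liouville's theorem. So both sides increase by $2ip''$ under $v\mapsto v+2iK'$. Their difference is then entire, $2iK'$-periodic and $2K$-antiperiodic, hence zero.

For $|s|\le K$ and $|y|\le K'+1$, the series gives, at $v=s+iy$,

$$|z''|\le Ce^{-|s|},\qquad z'(v)=\frac{2\beta^2}{\pi k}q'(\beta v)+O(|v|e^{-K}).$$

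By (i) and Hurwitz's theorem, the only zero of $q'$ in $|\operatorname{Im}w|<\pi$ is the simple zero at $0$. Also $q'\to\pm1$ as $\operatorname{Re}w\to\pm\infty$. Thus $|z'(v)|\asymp\min(1,|v|)$, which completes (ii).

(iii) On $\operatorname{Im}v=K'$, (S.1) gives $du=\operatorname{Im}(p\,dz)=Y\,dY$. So $\nabla\Phi=0$ on this line. At $K+iK'$ we have $\operatorname{sn}=1/k$, $\operatorname{dn}=0$ and $Z=-i\pi/(2K)$. Hence (3.3) gives $2u=MK'/K+1-\eta/k^2$ there. By (2.3), $\Phi=0$ on the whole line. Since $\Delta_v\Phi=2|z'|^2$, we obtain $\Phi_{yy}=2a^2$ on it.

For $|\operatorname{Im}v-K'|\le1$, part (ii) and the identity $2ip(v)=\int_{v-2iK'}^vz'$ show that $Y,p,z'=O(1)$ and $p',z''=O(\rho)$. By Cauchy's estimates, the third and fourth $y$-derivatives of $\Phi$ are $O(\rho)$ for $|y|\le1/4$. So are the first two derivatives of $|z'|$. Taylor's formula proves (iii).

(iv) For $0<b\le K'+1$, let $\Omega_b=z(\{|\operatorname{Im}v|<b\})$. We regard $\operatorname{Im}v\ge0$, $u$ and $\Phi$ as functions on this bounded domain.

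The rectangle $(0,K)\times(0,K')$ is mapped onto the part of $\Omega_{K'}$ in the second quadrant. There, $\partial\Phi/\partial X=-2\operatorname{Im}p>0$. From a point of $\Omega_{K'-\delta}$ in this quadrant, move left until reaching $\partial\Omega_{K'-\delta}$. The function $\Phi$ decreases on the way, and by (iii) it ends at a value at least $c$. Symmetry and continuity give the first claim.

In particular, $L/N=\Phi(0)\ge c$. With (2.3) and $M\asymp K$, this yields $L/N\asymp K'$. Thus $u\asymp K'$ on $\operatorname{Im}v=K'$, while $u=0$ on the real axis. The maximum principle gives the second claim. ∎

**Proof of Proposition 1(v).** By (2.2), $\omega^2L$ depends only on $\tau$. Since $p\ge1/k$ on $(0,2K)$, we have $M=\int_0^{2K}pz'>2\ell/k$. Therefore $\nu^2\omega^2/2=N(M/2\ell)^2>N/k^2$. On the segment from $K$ to $K+iK'$, $Y$ rises from $0$ to $1$, and $p$ is real and at most $1/k$. Hence $L/N=2\int p\,dY-1\le2/k-1\le1/k^2$. ∎

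### S2. Three lemmas on the annulus

Assumption 1 is in force in S2–S4. By Proposition 1(ii), $NK\asymp j$, and $\varepsilon=(\ln j)/N$ is as small as we wish if $j_0$ and $C_0$ are large. In particular, the terms of order at most $KN^2e^{-cN}$ below are at most $j^{-2}$.

Let $\mathbb T=\mathbb R/4K\mathbb Z$. Unmarked norms and inner products are those of $L^2(\mathbb T)$. Put $\zeta=e^{i\pi v/2K}$, and write $F_m$ for the coefficients of $F$ in the orthonormal basis $e_m=(4K)^{-1/2}\zeta^m$. Let $\Pi$ be the projection onto the modes $m\le0$. Recall that $t=\pi K'/(2K)\ge c/K$.

On $0\le\operatorname{Im}v<2K'$, define

$$A(v)=e^{-i\pi/4}\sqrt{z'(v)}\,e^{iNW(v)},$$

with the root positive on $(0,2K)$. For $|\operatorname{Im}v|<2K'$, the function $z'/\sin(\pi v/2K)$ has no zeros, and it is positive on the real axis. By (2.3), $NW-\nu\pi v/2K$ is periodic. Therefore $A=\zeta^j(1-\zeta^2)^{1/2}e^{b(\zeta)}$, with $b$ holomorphic in $e^{-2t}<|\zeta|<e^{2t}$. Splitting the Laurent series of $b$ gives

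$$A=\zeta^j(1-\zeta^2)^{1/2}e^{b_0+b_1},\tag{S.2}$$

where $b_0(1/\zeta)=b_0(\zeta)$ and $b_1$ is holomorphic in $|\zeta|<e^{2t}$. In particular, $A$ is $4K$-periodic.

For $g$ holomorphic on $\Omega_{K'+1}$, put $F=A\cdot(g\circ z)$ and $G=F(\cdot+iK')$. Then

$$\|F\|^2=2\int_I|g|^2,\qquad G_m=e^{-mt}F_m,\qquad |g|^2|z'|e^{-NY^2-L}=|F|^2e^{-N\Phi}.\tag{S.3}$$

Since $g\circ z$ is even, $F$ is fixed by the self-adjoint unitary operator

$$JF(s)=\frac{A(s)}{A(-s)}F(-s)=-i\operatorname{sgn}(s)\,e^{2iNW(s)}F(-s),\qquad |s|<2K.$$

**Lemma 1.** *If $h$ is $4K$-periodic and holomorphic near $-\delta\le\operatorname{Im}v\le0$, then*

$$\langle Jh,h\rangle=2\int_0^\delta e^{-2Nu(iy)}\{|h(-iy)|^2+|h(2K-iy)|^2\}\,dy+O(e^{-cN})\|h(\cdot-i\delta)\|^2.$$

*Proof.* On $(0,2K)$ and $(-2K,0)$, the integrand is $\mp ie^{2iNW(v)}h(-v)\overline{h(\bar v)}$, which is holomorphic. Replace each segment by the other three sides of the rectangle of height $\delta$ above it. We have $e^{2iNW(iy)}=e^{-2Nu(iy)}$. Since $2NM=(2j+1)\pi$, we also have $e^{2iNW(\pm2K+iy)}=-e^{-2Nu(iy)}$. The four vertical sides therefore give the main term. The top sides are bounded using Proposition 2(iv) and the Cauchy–Schwarz inequality. ∎

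**Lemma 2.** *The space $\mathcal S=\{h+Jh:\Pi h=h\}$ is closed and has codimension at most $j$ in $\ker(J-1)$. For $F\in\mathcal S$,*

$$\|\Pi F\|^2\ge\tfrac12(1-j^{-2})\|F\|^2.$$

*Proof.* Let $B=\Pi J\Pi$. Apply Lemma 1 to trigonometric polynomials with $\Pi h=h$, for which $\|h(\cdot-i\delta)\|\le\|h\|$. This gives $B\ge-j^{-2}$. For $F=h+Jh$, we have $\Pi F=(1+B)h$ and $\|F\|^2=2\langle(1+B)h,h\rangle$. Closedness and the inequality follow.

A function $F\in\ker(J-1)$ is orthogonal to $\mathcal S$ exactly when $\Pi F=0$. In that case, by (S.2),

$$(\zeta^{-1}-\zeta)e^{b_0}F/A=\zeta^{-j-1}(1-\zeta^2)^{1/2}e^{-b_1}F.$$

The left side is odd in $s$. The right side is in $L^2$ and has no modes below $-j$. So it is a sine polynomial of degree at most $j$, and these form a space of dimension $j$. ∎

**Lemma 3.** *Let $\mathcal D(h)=\sum_m\min(1,|m|t)|h_m|^2$. For $h\in L^2(\mathbb T)$,*

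$$N^{-1}\int_{\mathbb T}\rho|h|^2\le Cj^{-1}|h_0|^2+C\varepsilon\,\mathcal D(h).$$

*Proof.* Recall that $\rho\le1$ and $\int\rho\le4$. Split $h$ into three groups of modes. The mode $m=0$ contributes at most $C|h_0|^2/K$ to the integral. The modes with $|m|t>1$ contribute at most $C\mathcal D(h)$. By the Cauchy–Schwarz inequality, the squared supremum of the remaining part is at most

$$\frac{\mathcal D(h)}{4K}\sum_{1\le|m|\le1/t}\frac1{|m|t}\le C(\ln j)\,\mathcal D(h).$$

Divide by $N$ and use $NK\asymp j$. ∎

### S3. The upper bound for $\mu_j$

For $z_1\in\Gamma$, let

$$S(z_1)=\sqrt{N/4\pi}\int_\Gamma e^{-N|z_1-z_2|^2/4}\,|dz_2|.$$

The kernel in this formula is the modulus of the reproducing kernel multiplied by $e^{-N(Y_1^2+Y_2^2)/2}$. For $g$ in the space (3.1) and $h\in L^2(\Gamma)$, the reproducing property and $2|h(z_1)h(z_2)|\le|h(z_1)|^2+|h(z_2)|^2$ give

$$\Big|\int_\Gamma ge^{-NY^2/2}\,\bar h\,|dz|\Big|^2\le\|g\|_*^2\int_\Gamma S|h|^2\,|dz|.$$

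Take $h=ge^{-NY^2/2}/S$. By (S.3), $e^{-L}\|g\|_*^2\ge\int_{\mathbb T}|G|^2/S$.

To estimate $S$, let $z_1=z(s+iK')$. By Proposition 2(ii), $\Gamma$ has speed $\asymp1$, curvature $O(\rho)$ and length $O(K)$. A point at arc length $l\le c$ from $z_1$ satisfies

$$|z_1-z_2|^2\ge l^2\{1-C\rho(s)^2l^2\}\ge l^2/2.$$

All other points of $\Gamma$ are at distance at least $c$ from $z_1$, by injectivity and Koebe's one-quarter theorem. Hence $S\le1+C\rho/N+j^{-2}$.

We also have

$$\|G\|^2-\|\Pi F\|^2=\sum_{m>0}|G_m|^2+\sum_{m<0}(1-e^{-2|m|t})|G_m|^2\ge\tfrac12\mathcal D(G).$$

Combining these estimates with $1/S\ge2-S$ and Lemma 3 gives

$$e^{-L}\|g\|_*^2\ge(1-C/j)\|\Pi F\|^2+\tfrac14\mathcal D(G).$$

If $F\in\mathcal S$, Lemma 2 turns this into

$$e^{-L}\|g\|_*^2\ge(1-C/j)\int_I|g|^2+\tfrac14\mathcal D(G).\tag{S.4}$$

The condition $F\in\mathcal S$ imposes at most $j$ linear constraints on $g$. By the min-max principle, $\mu_j\le(1+C/j)e^{-L}$.

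### S4. The lower bound for $\mu_j$

Let $V$ consist of the functions $g$ with $g\circ z=e^{-b_0}P(\zeta+\zeta^{-1})$, where $P$ is a polynomial of degree at most $j$. These expressions are even and periodic, so by Proposition 2(i) they define holomorphic functions on $\Omega_{K'+1}$. The space $V$ has dimension $j+1$.

Fix $g\in V$. By (S.2), $F_m=0$ for $m<0$. Put

$$\mathcal E=\sum_{m\ge0}(e^{mt}-1)|G_m|^2,\qquad R=j^{-1}\|F\|^2+\varepsilon\mathcal E,\qquad \xi_m=\frac{m\pi}{2K}.$$

Since $mt=K'\xi_m$ and $K'>\pi/2$, we have $\xi_m^{2r}e^{\xi_m}\le Ce^{mt}$ for $r=0,1,2$. It follows that $\mathcal D(G^{(r)}(\cdot+iy))\le C\mathcal E$ for $|y|\le1/2$. Lemma 3 gives

$$N^{-1}\int_{\mathbb T}\rho(s)|G^{(r)}(s+iy)|^2\,ds\le CR,\qquad r=0,1,2,\quad |y|\le\tfrac12.\tag{S.5}$$

*Step 1: the norm on $I$.* By (S.5) and the mean value inequality, $|G(-iy)|^2+|G(2K-iy)|^2\le CNR$ for $0\le y\le\delta$. Lemma 1 and Proposition 2(iv) then give $\langle JG,G\rangle\le CR$. Expand $\|F-G-JG\|^2\ge0$, using $JF=F$ and $\langle F,G\rangle=\|G\|^2+\mathcal E$. This gives

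$$\int_I|g|^2=\tfrac12\|F\|^2\ge\|G\|^2+2\mathcal E-CR.\tag{S.6}$$

*Step 2: the planar norm.* Let $0\le\chi\le1$ be a smooth cutoff with $|\nabla\chi|\le C$, equal to one on $\Omega_{K'+\delta/2}$ and to zero outside $\Omega_{K'+\delta}$. We use (3.1) also for functions that are not holomorphic. By (S.3),

$$e^{-L}\|\chi g\|_*^2\le\sqrt{N/\pi}\int_0^{K'+\delta}\!\!\int_{\mathbb T}|F|^2e^{-N\Phi}|z'|\,ds\,d(\operatorname{Im}v).$$

The region $\operatorname{Im}v\le K'-\delta$ contributes at most $C\sqrt Ne^{-cN}\|F\|^2$. This follows from Proposition 2(ii) and (iv), and from $\|F(\cdot+iy)\|\le\|F\|$ for $y\ge0$.

In the remaining band, write $v=s+iK'+iy$ and $\gamma_a(y)=\sqrt{N/\pi}\,ae^{-Na^2y^2}$. By Proposition 2(iii), the weight is

$$\sqrt{N/\pi}\,e^{-N\Phi}|z'|=\gamma_a(y)\{1+a_1y/a-Na_3y^3\}+O(\rho N^{-1/2}e^{-cNy^2}).$$

Let $a_*=a(K)$. Integrating the bound on $z''$ gives $|a(s)-a_*|\le C\rho(s)$. The weight therefore equals $\gamma_{a_*}(y)+d(s,y)$, where

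$$|d|\le C\rho\sqrt Ne^{-cNy^2},\qquad \Big|\int_{-\delta}^\delta d\,dy\Big|+\Big|\int_{-\delta}^\delta y\,d\,dy\Big|\le\frac{C\rho}N.$$

Expand $|G(s+iy)|^2$ to first order in $y$, with integral remainder. By (S.5), the term $d$ contributes at most $CR$. By Parseval's identity, $\gamma_{a_*}$ contributes

$$\sum_m|G_m|^2\int_{-\delta}^\delta\gamma_{a_*}(y)\cosh(2\xi_my)\,dy\le\|G\|^2+\frac CN\sum_m\xi_m^2e^{2\delta\xi_m}|G_m|^2\le\|G\|^2+CR.$$

Thus $e^{-L}\|\chi g\|_*^2\le\|G\|^2+CR$. For small $\varepsilon$, the term $2\mathcal E$ in (S.6) absorbs $C\varepsilon\mathcal E$. We conclude that

$$e^{-L}\|\chi g\|_*^2\le(1+C/j)\int_I|g|^2.\tag{S.7}$$

*Step 3: correction to an entire function.* We use the following form of Hörmander (1990, Lemma 4.4.1). Let $\varphi$ be continuous and subharmonic on $\mathbb C$, and let $h\in C_c^\infty(\mathbb C)$. If $\Delta\varphi\ge4$ near the support of $h$, then $\bar\partial g_1=h$ has a solution with

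$$\iint|g_1|^2e^{-\varphi}\le2\iint|h|^2e^{-\varphi}.$$

This follows from the smooth case by mollifying $\varphi$, adding a small multiple of $|z|^2$, and taking a weak limit.

Fix a smooth $\kappa\le1$ with $\kappa(y)=y$ for $y\le1/2$ and $\kappa$ constant for $y\ge3/4$. Set

$$\varphi=NY^2+L-N\Phi\,\mathbf 1_{\Omega_{K'}}+\kappa(\operatorname{Im}v-K'),$$

with the last term extended as a constant outside $\Omega_{K'+1}$. In $\Omega_{K'}$, the function $\varphi+K'=2Nu+\operatorname{Im}v$ is nonnegative, zero on $I$, and harmonic off $I$. Across $\Gamma$, $\varphi$ is $C^1$. Outside $\Gamma$, $\Delta\varphi\ge2N-C$. So $\varphi$ is subharmonic. Since $\Phi\ge0$ in $\Omega_{K'}$, we also have $\varphi\le NY^2+L+1$.

Let $g_1$ be the solution of $\bar\partial g_1=g\bar\partial\chi$ of least weighted norm. It depends linearly on $g$. On the support of $\bar\partial\chi$ we have $\Phi\ge c$ and $\varphi\ge NY^2+L$. By (S.3),

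$$\iint|g_1|^2e^{-\varphi}\le Ce^{-cN}\|F\|^2,$$

and hence $e^{-L}\|g_1\|_*^2\le j^{-2}\|F\|^2$.

By Koebe's theorem and Proposition 2(i) and (ii), the distance from $I$ to $\partial\Omega_{1/N}$ is at least $ce^{-K'}/N^2$. On $\Omega_{1/N}$, the function $g_1$ is holomorphic and $\varphi\le C-K'$. The mean value inequality gives

$$\int_I|g_1|^2\le CN^2e^{K'}\iint_{\Omega_{1/N}}|g_1|^2\le CN^2\iint|g_1|^2e^{-\varphi}\le j^{-2}\|F\|^2.$$

The entire functions $\tilde g=\chi g-g_1$, $g\in V$, therefore form a space of dimension $j+1$. By (S.7) and the triangle inequality, they satisfy $e^{-L}\|\tilde g\|_*^2\le(1+C/j)\int_I|\tilde g|^2$. Thus $\mu_j\ge(1-C/j)e^{-L}$.

### S5. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Under Assumption 1, the bound $C/j$ is proved in S3 and S4. Suppose now that $j^2\omega^2<C_0\ln j$, with $j$ large. On $[0,\pi]^2$,

$$H_\omega-\mathcal K_\omega=\mathcal K_\omega(x,-x')+\mathcal K_\omega(x,2\pi-x')+O(e^{-1/\omega^2}).$$

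After rescaling, each of the two main terms is a compression of the operator with kernel $(2\pi)^{-1/2}e^{-(x+x')^2/2}$ on $L^2(0,\infty)$. Restrict this kernel to $[0,\sqrt r/10]^2$, and replace $e^{-xx'}$ by the first $r$ terms of its Taylor series. The result has rank at most $r$ and Hilbert–Schmidt error at most $Ce^{-cr}$.

Since $\lambda_j\ge j^{-C_0/2}$, we can choose $r\asymp\ln j$ so that the total error is at most $\lambda_j/j$. Weyl's inequalities give

$$\lambda_{j+2r}-\lambda_j/j\le\mu_j\le\lambda_{j-2r}+\lambda_j/j.$$

Hence $|\ln(\mu_j/\lambda_j)|\le C(rj\omega^2+1/j)$. By Proposition 1(iii), $|L-j^2\omega^2/2|\le C(j\omega^2+j^3\omega^4)$. Both bounds are $O((\ln j)^2/j)$.

For sharpness, fix $j$ and let $\omega\to\infty$. On the centered interval, $\mathcal K_\omega=\sum_md_m\,h_m\otimes h_m$, where

$$d_m=(2\pi)^{-1/2}\omega^{-2m-1}/m!,\qquad h_m(x)=x^me^{-x^2/(2\omega^2)}.$$

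The $(j+1)$th exterior power has norm $\mu_0\cdots\mu_j$, and its dominant term comes from $h_0\wedge\cdots\wedge h_j$. So $\mu_j/d_j$ tends to the squared norm of the monic Legendre polynomial on $[-\pi/2,\pi/2]$, which is $\nu^{-1}(\pi/2)^{2\nu}4^j\binom{2j}{j}^{-2}$. Proposition 1(iv) and Stirling's formula now give

$$\lim_{\omega\to\infty}\mu_je^{L}=1-\frac{5}{24j}+O(j^{-2}).\qquad∎$$

**Proof of Theorem 2.** We work on $I$, with the eigenfunctions rescaled accordingly. Enlarge $j_0$ and $C_0$ so that S3 and S4 also apply to $j-1$. By Proposition 1(i) and (ii), $\ln(\mu_{j-1}/\mu_j)\ge c/K-C/j$. Since $j/K\asymp N$ is large, $1-\mu_j/\mu_{j-1}\ge c/K$.

By Lemma 2 there is $g=\sum_{i\le j}c_i\phi_i$ with $\sum|c_i|^2=1$ and $F\in\mathcal S$. Its norm satisfies $\|g\|_*^2=\sum|c_i|^2/\mu_i\le1/\mu_j$. Theorem 1 and (S.4) give

$$\mathcal D(G)\le C/j,\qquad \sum_i|c_i|^2(1-\mu_j/\mu_i)\le C/j.$$

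Consequently,

$$\sum_{i<j}|c_i|^2\le C/N,\qquad \|\Pi F-F_0e_0\|^2\le CK\,\mathcal D(G)\le C/N.$$

Let $F^\circ=e_0+Je_0\in\mathcal S$. Lemma 1 gives $\langle Be_0,e_0\rangle=O(1/j)$, so $\|F^\circ\|^2=2+O(1/j)$. Since $0\le B+j^{-2}\le2$, we also get $\|\Pi F^\circ-e_0\|^2=\|Be_0\|^2\le C/j$. Applying Lemma 2 to $F-F_0F^\circ$ yields $\|F-F_0F^\circ\|^2\le C/N$.

On $(0,2K)$, we have $F^\circ/A=\cos(NW-\pi/4)/\sqrt{Kz'}$, which is the rescaled $\psi_j$. Thus $\phi_j$ lies within $CN^{-1/2}$ of a multiple of $\psi_j$. Both functions are real, with norms $1$ and $1+O(1/j)$. The multiple can therefore be taken to be $\pm1$. ∎

### S6. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By Theorem 1,

$$\ln(\mu_j/\lambda_j)=\nu^2\omega^2/2-L+O(\tau)+o(1).$$

If $\theta<\infty$, then $\tau\to0$, and Proposition 1(iii) gives the limit $\theta/\pi^2$. In general, parts (iii)–(v) of that proposition give $\nu^2\omega^2/2-L\asymp\nu^2\omega^2\min(1,\tau)$. If $\theta=\infty$, this tends to infinity and dominates $\tau$, which proves (i). Dividing by $j^2\omega^2/2$ proves (ii). ∎

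**Proof of Theorem 4.** (i) By Proposition 1(v), $\nu_\lambda>\sqrt{2\Lambda}/\omega\to\infty$. Convexity and $L(0+)=0$ give $|L(\nu)-\Lambda|\ge\Lambda|\nu/\nu_\lambda-1|$. So, for $j\ge j_0$, the $j$th term of $T_r(\mathcal K)$ differs from $\mathbf 1\{\nu\le\nu_\lambda\}$ by at most $Ce^{-\Lambda|\nu/\nu_\lambda-1|}$. Summing gives

$$T_r(\mathcal K)=\nu_\lambda+O(1+\nu_\lambda/\Lambda).$$

The same argument applies to $H_\omega$. The criterion follows from Proposition 1(iii)–(v).

(ii) Here $\nu_\lambda\sim\sqrt{2\Lambda}/\omega=O(\omega^{-3/2})$. Let $\Psi(y)=(1+e^y)^{-r}$.

We first replace each term of $T_r(\mathcal K)$ by $\Psi(L(\nu)-\Lambda)$. For $\nu<\nu_\lambda/2$, both expressions are $1-O(e^{-\Lambda/2})$, using monotonicity of $\mu_j$ when $j<j_0$. These terms change the sum by $o(1)$ if $C_1>3$. For the other terms, Assumption 1 holds if $C_1$ is large. Each changes by at most $Cj^{-1}e^{-\Lambda|\nu/\nu_\lambda-1|}$, and the total is $O(1/\Lambda+1/\nu_\lambda)$.

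Next we replace the sum by an integral. The expansions in S1 give $L'\le C\omega\sqrt L$. Since $L''\ge0$, integration by parts bounds the error of the midpoint rule by

$$C\int_0^\infty(L'^2+L'')e^{-|L-\Lambda|}\,d\nu\le C\int_0^\infty L'^2e^{-|L-\Lambda|}\,d\nu=O(\omega\sqrt\Lambda)=o(1).$$

Likewise, the trapezoidal rule gives $T_r(H)=\frac12+\int_0^\infty\Psi(\nu^2\omega^2/2-\Lambda)\,d\nu+o(1)$. Writing $\nu(l)$ for the inverse of $L$, we obtain

$$T_r(\mathcal K)-T_r(H)=-\frac12-\int_0^\infty\Big\{\nu(l)-\frac{\sqrt{2l}}\omega\Big\}\Psi'(l-\Lambda)\,dl+o(1).$$

For $l\le2/\omega$, the expression in braces is $2l/\pi^2+o(1)$ uniformly, by Proposition 1(iii). Larger $l$ contribute $o(1)$, because there $\nu(l)\le C(l+\sqrt l/\omega)$ and $|\Psi'(l-\Lambda)|\le Ce^{-l/2}$. Finally, $-\Psi'$ is a probability density with exponential tails, whose mean is $0$ for $r=1$ and $-1$ for $r=2$. This proves (ii). ∎
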